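# Rényi Pufferfish Privacy for Many Records: The Exact Cost of the First Mismatched Cumulant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent mechanisms for Rényi Pufferfish Privacy (RPP) calibrate noise to a single draw from a Gaussian or Gaussian-mixture prior. We ask how much additive noise is needed to release $n$ independent draws that share one secret. Let $m\ge2$ be the first order beyond the mean at which the cumulants of the secret-conditioned priors differ, and let $m!\,\Gamma_m$ be the largest difference. Over all data-independent noise vectors, the least mean square error per record under $(\alpha,\epsilon)$-RPP is
$$(c_m+o(1))\left(\frac{\Gamma_m\ln n}{\ln\frac{\alpha}{\alpha-1}}\right)^{2/m}.$$
The constant $c_m$ depends only on $m$, with $c_2=2$ and $c_m\to\pi^2$. In contrast, independent noise of any shape, and Gaussian noise of any covariance, need error $\Omega(n^{1/m})$. The optimum is attained by noise whose own cumulants are random and hidden. This mechanism needs no advance knowledge of $n$, and it covers any class of priors with a common exponential moment bound.

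**Index Terms.** Rényi divergence, Pufferfish privacy, Gaussian mixture model, cumulants, optimal noise.

## I. Introduction

A column of data can reveal which population it came from, even when each entry says little about it. For example, a hospital may wish to publish test results for a cohort without disclosing the cohort's diagnosis. Pufferfish Privacy [1] models this through the law of the data given a secret. Its Rényi version, RPP [2], bounds the Rényi divergence between the releases under two secrets.

Yang et al. [3] calibrate Gaussian noise for RPP under scalar Gaussian and Gaussian mixture model (GMM) priors. Their RAW query releases one sample. To release $n$ samples with the same secret, one can run their mechanism with budget $\epsilon/n$, but the noise variance then grows polynomially in $n$. This raises two questions. Is such growth necessary? And which features of the fitted mixtures determine the noise that is needed?

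In this work, we answer both questions for additive noise, including the leading constant. An adversary with many records can estimate the cumulants of the output. Cumulants add under convolution, so the cumulants of the data can be masked by random cumulants of the noise, drawn once and shared by all records. Rényi privacy forces these masks to range over an interval of length of order $\ln n$. Noise whose $m$-th cumulant can be varied that far has variance of order $(\ln n)^{2/m}$.

Our contributions are as follows.

1. We give a streaming mechanism that attains RPP for all $n$ simultaneously (Theorem III.5). It depends on the priors through four numbers, and the class of priors may be infinite-dimensional.
2. We prove that no additive noise does better to leading order (Theorem IV.2). The bound holds for each given family of priors, including a single pair of GMMs.
3. We identify the leading constant as the value of an extremal problem for characteristic functions, and find its value at $m=2$ and its limit (Proposition III.3).
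4. We show that Gaussian noise and independent noise need polynomially large error, however they are calibrated (Proposition IV.3).

**Related Works.** Wasserstein calibration was introduced in [4] and carried over to RPP in [2]. It was tightened for Gaussian and GMM priors in [3], and for general scalar priors by the $\alpha$-Wasserstein mechanism [5]. These works give sufficient conditions for a chosen noise family. Composition for Pufferfish Privacy is studied in [6]. The closest mechanism to ours is the directional mechanism of Chen and Ohrimenko [7, Thm. 4.3], which hides a translation by one random shift along its direction. We use their idea for the mean. Our results concern priors that are not translates, for which we know of no earlier determination of the optimal growth in $n$.

Several of our tools have precedents. The first mismatched moment governs the decay of divergences under large Gaussian noise [8]. The use of convolution to make a signed measure positive appears in [9], [10], and small perturbations of a heavy-tailed density are standard in deconvolution lower bounds [11]. Doubly exponential tails appear in the sinh-normal mechanism [12]. Our converse iterates Mironov's probability preservation inequality [13], as in group privacy arguments.

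**Notation.** We write $\hat P$ for the characteristic function of a law $P$, and $*$ for convolution. The order $\alpha\in(1,\infty)$ and budget $\epsilon>0$ are fixed, and $\beta=\alpha/(\alpha-1)$. Positive constants $c,C$ may change from line to line and never depend on $n$.

**Organization.** Section II sets up the model. Section III constructs the mechanism, and Section IV proves the lower bounds. Section V works out examples, and Section VI concludes.

## II. Preliminaries

**RPP for Many Records.** Given a secret $s$ and a prior belief $\rho$, the real records $X_1,X_2,\dots$ are i.i.d. with law $P_{s,\rho}$. Let $\mathcal F$ be the set of pairs $(P_{s_i,\rho},P_{s_j,\rho})$, over all protected secret pairs and all beliefs. We assume that each pair is protected in both orders.

The release is $Y=X+N\in\mathbb R^n$. The noise $N$ has an arbitrary law on $\mathbb R^n$, and is independent of the records and of the secret.

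**Definition II.1.** The noise $N$ attains $(\alpha,\epsilon)$-RPP if, for all $(P,Q)\in\mathcal F$,
$$D_\alpha\big(P^{\otimes n}*\mathrm{Law}(N)\,\big\|\,Q^{\otimes n}*\mathrm{Law}(N)\big)\le\epsilon,$$
where $D_\alpha(\mu\|\mu')=\frac1{\alpha-1}\ln\int(d\mu/d\mu')^\alpha d\mu'$ if $\mu\ll\mu'$, and $D_\alpha=\infty$ otherwise. The *optimal noise* $\theta_n^2$ is the infimum of $\frac1n\mathbb E\|N\|^2$ over all such $N$.

We use data processing, additivity, monotonicity in $\alpha$ and Pinsker's inequality [14]. We also use the following consequence of Hölder's inequality [13]. If $D_\alpha(\mu\|\mu')\le\epsilon$, then for every event $E$,
$$\mu(E)\le\big(e^\epsilon\mu'(E)\big)^{1/\beta}.\tag{1}$$

**Cumulants.** We assume that, for some $b>0$, every prior satisfies $\mathbb E e^{|X_1|/b}\le2$. This holds for any finite set of GMMs. It also holds for all GMMs with bounded component means and variances, whatever the number of components.

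Let $a_j(P)$ be the $j$-th cumulant of $P$ divided by $j!$. For complex $|z|\le1/(2b)$ we have $|\mathbb Ee^{zX_1}-1|\le\sqrt2-1$, so $|\ln\mathbb Ee^{zX_1}|\le1$. Cauchy's estimate gives
$$|a_j(P)|\le(2b)^j,\qquad \hat P(t)=\exp\sum_{j\ge1}a_j(P)(it)^j\quad\text{for }|t|<\tfrac1{2b}.\tag{2}$$
Define
$$\Gamma_j=\sup_{(P,Q)\in\mathcal F}|a_j(P)-a_j(Q)|,\qquad m=\min\{j\ge2:\Gamma_j>0\}.$$
If no such $j$ exists, every pair consists of translates, and one shared Gaussian shift gives $\theta_n^2\le\alpha\Gamma_1^2/(2\epsilon)$. We therefore assume that $m$ is finite.

**Bohman's Theorem** [15], [16]. A law whose characteristic function vanishes outside $[-1,1]$ has second moment at least $\pi^2$. Equality holds for the density
$$h_*(x)=\frac{4\pi\cos^2(x/2)}{(\pi^2-x^2)^2},\qquad \hat h_*(t)=(1-|t|)\cos\pi t+\frac{\sin\pi|t|}{\pi}\quad(|t|\le1).$$

## III. RPP with Random Cumulants

We first construct noise laws whose cumulants can be varied. We then choose a distribution for these cumulants and combine the two into a mechanism.

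### A. Adjustable Noise

**Definition III.1.** A law $\nu$ on $\mathbb R$ is *$m$-adjustable* if, for every $u\in[-1,1]$, the function $\hat\nu(t)e^{u(it)^m}$ is the characteristic function of a law $\nu_u$. We put
$$c_m=\inf\Big\{\int x^2\,d\nu:\ \nu\text{ is $m$-adjustable}\Big\}.$$

The next lemma shows that such laws exist, and that small adjustments of all orders can be made at once. For $\tau\in(0,\pi)$, let
$$h(x)=\tfrac12\big(h_*(x-\tau)+h_*(x+\tau)\big).$$
This density has mean zero and variance $\pi^2+\tau^2$, and $\hat h(t)=\hat h_*(t)\cos\tau t$. For a real sequence $r=(r_j)_{j\ge2}$, write $\|r\|=\sum_j j^4|r_j|$.

**Lemma III.2.** There is $\eta=\eta(\tau)>0$ such that, whenever $\|r\|\le\eta$, the function
$$\hat h(t)\exp\sum_{j\ge2}r_j(it)^j,$$
taken to be zero for $|t|>1$, is the characteristic function of a density $h_r$ with $\frac12h\le h_r\le\frac32h$.

*Proof.* We have
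$$\cos^2\tfrac{x-\tau}2+\cos^2\tfrac{x+\tau}2=1+\cos x\cos\tau\ge1-|\cos\tau|>0,$$
so $h(x)\ge c(1+|x|)^{-4}$. Since $\hat h_*'(t)=-\pi(1-|t|)\sin\pi t$ on $[-1,1]$, the function $\hat h$ is $C^2$ on $\mathbb R$. It is smooth on $[-1,0]$ and on $[0,1]$.

Let $\|r\|\le1$ and $f(t)=\exp(\sum_jr_j(it)^j)-1$. On $[-1,1]$, $f$ and its first four derivatives are bounded by $C\|r\|$. Put
$$\chi(x)=\frac1{2\pi}\int_{-1}^1\hat h(t)f(t)e^{-itx}\,dt.$$
This is real, because $f(-t)=\overline{f(t)}$. Integrate by parts four times on each half of the interval. The boundary terms cancel in the first three steps, so
$$|\chi(x)|\le C\|r\|(1+|x|)^{-4}.$$
By Fourier inversion $\hat\chi=\hat hf$, and in particular $\int\chi=f(0)=0$. For small $\eta$ we have $|\chi|\le h/2$, and we take $h_r=h+\chi$. ∎

**Proposition III.3.** For every $m\ge2$ we have $0<c_m<\infty$, and the infimum is attained by a law of mean zero. Moreover, $c_2=2$ and $\lim_{m\to\infty}c_m=\pi^2$.

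*Proof.* Let $D=(m^4/\eta)^{1/m}$. Apply Lemma III.2 with the single nonzero entry $r_m=uD^{-m}$. It shows that the law with characteristic function $\hat h(Dt)$ is $m$-adjustable. Hence
$$c_m\le(m^4/\eta)^{2/m}(\pi^2+\tau^2).$$
Letting $m\to\infty$ and then $\tau\to0$ gives $\limsup c_m\le\pi^2$.

For fixed $m$, a minimizing sequence is tight. Weak limits of adjustable laws are adjustable by Lévy's continuity theorem, and the second moment is lower semicontinuous. So a minimizer $\nu$ exists. Translation preserves adjustability, so $\nu$ has mean zero.

For $m=2$, every adjustable law satisfies $\nu=\nu_{-1}*\mathcal N(0,2)$. The law $\mathcal N(0,2)$ is itself adjustable, with $\nu_u=\mathcal N(0,2+2u)$. Thus $c_2=2$.

For $m\ge3$, differentiating twice at $t=0$ shows that every $\nu_u$ has second moment $c_m$. If $m$ is even, let $\bar\nu$ be the one of $\nu_{\pm1}$ with characteristic function $\hat\nu(t)e^{-t^m}$. If $m$ is odd, let $\bar\nu=\frac12\int_{-1}^1\nu_u\,du$, which has characteristic function $\hat\nu(t)\sin(t^m)/t^m$. In both cases $\bar\nu$ has second moment $c_m$, and its characteristic function has modulus at most $|t|^{-m}$. So $\bar\nu$ is not a point mass, and $c_m>0$.

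As $m\to\infty$ the laws $\bar\nu$ are tight, and the characteristic function of any weak limit vanishes for $|t|>1$. Bohman's theorem and lower semicontinuity give $\liminf c_m\ge\pi^2$. ∎

### B. Distribution of the Masks

A mask must hide a shift of size one, and it should be large as rarely as possible. For $R\ge1$ we use the even density
$$w(u)=\frac{e^{-V(|u|-R)}}{Z_R},\qquad V(x)=\begin{cases}\beta^x/(x+\alpha),&x\ge0,\\ 1/\alpha,&x<0,\end{cases}$$
where $Z_R$ is the normalizing constant. Put
$$W_\gamma(u)=w(u)^\alpha w(u+\gamma)^{1-\alpha},\qquad \psi(x)=\frac{\beta^x}{(1+x)^2}.$$

**Lemma III.4.** There are $c,C>0$, depending only on $\alpha$, such that for all $|\gamma|\le1$ and $x,l\ge0$,
$$\int W_\gamma\le1+\frac{C|\gamma|}R,\qquad \int_{|u|>R+x+l}W_\gamma\le\frac CR\,e^{-l-c\psi(x)}.$$

*Proof.* The function $V$ is nondecreasing, because $\ln\beta\ge1/\alpha$. Also $Z_R\ge2R/e$. Let $H(y)=\alpha V(y)-(\alpha-1)V(y+1)$. It is bounded on $[-1,0]$. Since $(\alpha-1)\beta=\alpha$, for $y\ge0$ we have
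$$H(y)=\frac{\alpha\beta^y}{(y+\alpha)(y+\alpha+1)}\ge c\psi(y).$$

Write $y=|u|-R$ and $\omega=(\alpha-1)\big(V(y+|\gamma|)-V(y)\big)$. Then
$$W_\gamma(u)\le w(u)e^\omega\le\frac{e^{-H(y)}}{Z_R},\qquad W_\gamma(u)-w(u)\le\frac{\omega\, e^{-H(y)}}{Z_R}.$$
Here $\omega=0$ for $y\le-1$, and $\omega\le C|\gamma|\beta^y$ otherwise. Integrating the second inequality proves the first claim.

For $y\ge x\ge0$ we have $\psi(y)\ge\psi(x)\psi(y-x)\ge c\psi(x)$. As $\psi$ grows faster than linearly, $H(y)\ge y+c\psi(x)-C$. Integrating the first inequality over $y>x+l$ proves the second claim. ∎

### C. Mechanism Design

Take $\tau=1$ in Lemma III.2, and let $\nu$ be a minimizer from Proposition III.3. Fix an absolute constant $C_0>4$ with $\sum_{j\ge2}j^5(4/C_0)^j\le\eta$. Set $g_m=\Gamma_m$, and $g_j=(4b)^j$ for $j>m$. For record $k\ge1$, define
$$x_k=\log_\beta k+\sqrt{\log_\beta k},\qquad L_k=R+1+x_k,$$
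$$A_k=(\Gamma_mL_k)^{1/m},\qquad B_k=C_0\,b\,L_k^{1/(m+1)}.$$
For a sequence $u=(u_j)_{j\ge m}$, let $T_k(u)$ be obtained by clipping each $u_j$ to the interval $[-(L_k+j-m),\,L_k+j-m]$.

> **Algorithm 1: Random Cumulant Mechanism**
>
> **Input:** $b,m,\Gamma_1,\Gamma_m$, the privacy parameters $\alpha,\epsilon$, and $R$.
>
> 1. Draw $G\sim\mathcal N(0,\alpha\Gamma_1^2/\epsilon)$ and $U_m,U_{m+1},\ldots\sim w$ independently. Keep them hidden.
> 2. For record $k$, set $v=T_k(U)$. Put $r_j=g_jv_jB_k^{-j}$ for $j>m$, and $r_j=0$ for $j\le m$.
> 3. Draw fresh independent variables $\xi_k\sim\nu_{v_m/L_k}$ and $\xi_k'\sim h_r$.
> 4. Release $Y_k=X_k+N_k$, where $N_k=G+A_k\xi_k+B_k\xi_k'$.

The three noise terms mask the mean, the $m$-th cumulant and all higher cumulants, respectively.

**Theorem III.5.** There is $C_\alpha$, depending only on $\alpha$, such that Algorithm 1 with $R=1+C_\alpha/\epsilon$ attains $(\alpha,\epsilon)$-RPP for every $n$. Its noise has mean zero, and
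$$\mathbb EN_k^2=c_m(\Gamma_mL_k)^{2/m}+(\pi^2+1)C_0^2b^2L_k^{2/(m+1)}+\frac{\alpha\Gamma_1^2}{\epsilon}.\tag{3}$$

*Proof.* **Step 1: the noise is well defined.** For later use, let $(d_j)_{j\ge m}$ satisfy $|d_j|\le1$. Put $r'_j=r_j+g_jd_jB_k^{-j}$ for $j\ge m$, and $r'_j=0$ for $j<m$. By (2) we have $g_m\le(4b)^m$, so $|r'_m|\le(4/C_0)^m$. For $j>m$, we have $|v_j|+1\le jL_k$ and $B_k^j\ge(C_0b)^jL_k$, so $|r'_j|\le j(4/C_0)^j$. Therefore
$$\|r'\|\le\eta.\tag{4}$$
The case $d=0$ shows that $h_r$ exists.

Given $U$, the variable $A_k\xi_k+B_k\xi_k'$ has characteristic function
$$\hat\nu(A_kt)\,\hat h(B_kt)\exp\sum_{j\ge m}g_j\,T_k(U)_j\,(it)^j,\tag{5}$$
which vanishes for $|t|\ge1/B_k$.

Differentiating characteristic functions at zero shows that $\xi_k$ and $\xi'_k$ are centered given $U$. The conditional variance of $\xi_k'$ is $\pi^2+1$, since $r_2=0$. That of $\xi_k$ is $c_m$ if $m\ge3$, and $2+2v_2/L_k$ if $m=2$. In the latter case $\mathbb Ev_2=0$ by symmetry. This proves (3).

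**Step 2: removing the means.** Fix $(P,Q)\in\mathcal F$, with centered versions $P^\circ,Q^\circ$. The release is a function of two independent objects. The first is $G$ plus the prior mean, which contributes divergence at most $\epsilon/2$. The second is the vector with entries
$$Y_k^\circ=X_k-\mathbb EX_k+A_k\xi_k+B_k\xi_k',\qquad k\le n.$$
It remains to show that the divergence $D^\circ$ between its laws under $P$ and $Q$ is at most $\epsilon/2$.

**Step 3: a change of secret is a shift of the masks.** Put $\gamma_j=(a_j(P)-a_j(Q))/g_j$ for $j\ge m$. Then $|\gamma_m|\le1$ and $|\gamma_j|\le2^{1-j}$ for $j>m$, so $\sum_j|\gamma_j|\le2$. Since $1/B_k<1/(2b)$, equation (2) and the definition of $m$ give
$$\hat P^\circ(t)=\hat Q^\circ(t)\exp\sum_{j\ge m}g_j\gamma_j(it)^j\qquad\text{for }|t|\le1/B_k.\tag{6}$$

Let $K^P_{k,u}$ be the law of $Y_k^\circ$ under $P$ given $U=u$, and define $K^Q_{k,u}$ likewise. Set
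$$v=T_k(u+\gamma),\qquad d=T_k(u)+\gamma-v.$$
Clipping is nondecreasing and 1-Lipschitz, so $|d_j|\le|\gamma_j|\le1$. Form $r$ and $r'$ from this $v$ and $d$. By (5) and (6),
$$\hat K^Q_{k,u+\gamma}(t)=\hat Q^\circ(t)\,\hat\nu_{v_m/L_k}(A_kt)\,\hat h_r(B_kt),$$
$$\hat K^P_{k,u}(t)=\hat Q^\circ(t)\,\hat\nu_{v_m/L_k}(A_kt)\,\hat h_{r'}(B_kt).$$
By (4) and Lemma III.2, $h_{r'}\le3h_r$. Hence
$$K^P_{k,u}\le3K^Q_{k,u+\gamma},\quad\text{and the two laws are equal if }d=0.\tag{7}$$

Let $M(u)=\sup_{j\ge m}\big(|u_j|-R-(j-m)\big)$. If $M(u)\le x_k$, then $T_k$ changes neither $u$ nor $u+\gamma$, so $d=0$. Thus the laws in (7) differ for at most $J(M(u))$ records, where $J(x)=\#\{k:x_k<x\}$.

We have $J(x)=0$ for $x\le0$. For $x>0$, the inequality $y+\sqrt y<x$ forces $y\le x-\sqrt x+1$, so $J(x)\le\beta^{x-\sqrt x+1}$. In particular,
$$J(x+1)=o(\psi(x))\qquad\text{as }x\to\infty.\tag{8}$$

**Step 4: averaging over the masks.** In this step, constants depend only on $\alpha$. Let $\mu$ and $\mu'$ be the laws of $U$ and $U-\gamma$. The likelihood ratios of their initial segments form a $\mu'$-martingale. By Lemma III.4, its $\alpha$-th moments are at most $\prod_j(1+C|\gamma_j|/R)\le e^{2C/R}$, so it converges in $L^\alpha(\mu')$.

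Hence $\mu\ll\mu'$, and the measure $\mathbb W=(d\mu/d\mu')^\alpha\mu'$ is the product of the measures $W_{\gamma_j}(u_j)\,du_j$. Its total mass is at most $1+C/R$. A union bound over $l=j-m$ in Lemma III.4 gives
$$\mathbb W(M>x)\le\frac CR\,e^{-c\psi(x)}\qquad(x\ge0).$$

Now compare the law of $(U,Y^\circ)$ under $P$ with the law of $(U-\gamma,Y^\circ)$ under $Q$. Given that the first component equals $u$, the second has law $\bigotimes_kK^P_{k,u}$ or $\bigotimes_kK^Q_{k,u+\gamma}$, respectively. By data processing and (7),
$$e^{(\alpha-1)D^\circ}\le\int3^{(\alpha-1)J(M)}\,d\mathbb W\le1+\frac CR+\frac CR\sum_{x=0}^\infty3^{(\alpha-1)J(x+1)}e^{-c\psi(x)}.$$
The series converges by (8). So $D^\circ\le C/R$ for every $n$, and this is at most $\epsilon/2$ when $C_\alpha$ is large enough. ∎

The budget is spent once for the whole stream. The infinitely many cumulants above order $m$ contribute only the lower-order second term of (3).

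## IV. RPP Lower Bounds

### A. Arbitrary Additive Noise

We show that the empirical distribution of any private noise vector, suitably rescaled, must be nearly adjustable.

Fix $\delta\in(0,1)$ and a pair $(P,Q)\in\mathcal F$ with $\gamma:=a_m(P)-a_m(Q)>0$. For each large $n$, let $N\in\mathbb R^n$ be any noise attaining $(\alpha,\epsilon)$-RPP. Put
$$\ell=\lfloor(1-\delta)\log_\beta n\rfloor,\qquad A=(\gamma\ell)^{1/m},$$
and let $\lambda_n$ be the (random) empirical distribution of $N_1/A,\dots,N_n/A$.

A *test form* is a functional
$$\Lambda(f)=\mathrm{Re}\sum_{j,l=1}^pz_j\bar z_l\,f(t_j-t_l),$$
where $t_j\in\mathbb R$, $z_j\in\mathbb C$ and $\sum_j|z_j|\le1$. By Bochner's theorem, a continuous $f$ with $f(0)=1$ and $f(-t)=\overline{f(t)}$ is a characteristic function if and only if $\Lambda(f)\ge0$ for every test form.

**Lemma IV.1.** For every test form $\Lambda$, every $u\in[-1,1]$ and every $\zeta>0$,
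$$\Pr\Big(\Lambda\big(\hat\lambda_n(t)e^{u(it)^m}\big)<-\zeta\Big)\to0\qquad(n\to\infty).$$

*Proof.* For integers $|q|\le\ell$, define
$$S_q=P^{*(\ell-q)}*Q^{*(\ell+q)},\qquad \mu_q=\mathrm{Law}(N)*S_q^{\otimes n}.$$
The neighbors $\mu_q$ and $\mu_{q+1}$ are the two release laws convolved with a common law. So their divergence is at most $\epsilon$ in both directions. Iterating (1), and using $\sum_{j\ge1}\beta^{-j}=\alpha-1$ and $\beta^\ell\le n^{1-\delta}$, we obtain
$$\mu_0(E)\le e^{(\alpha-1)\epsilon}\,\mu_q(E)^{n^{\delta-1}}\tag{9}$$
for all events $E$ and all $|q|\le\ell$.

Take $q=\lfloor u\ell\rfloor$ and $\Delta=a_1(P)-a_1(Q)$. Below, $t$ ranges over the finitely many points $t_j-t_l$. Since $A\to\infty$, both $\hat P(t/A)$ and $\hat Q(t/A)$ tend to one, so
$$|\hat S_q(t/A)|=e^{-o(\ell)}=n^{-o(1)}.\tag{10}$$
The cumulants of orders $2,\dots,m-1$ agree, so (2) gives
$$e^{-iq\Delta t/A}\,\frac{\hat S_0(t/A)}{\hat S_q(t/A)}=\exp\Big(\frac q\ell(it)^m+O(\ell A^{-m-1})\Big)\to e^{u(it)^m}.\tag{11}$$

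For $y\in\mathbb R^n$, define
$$f_y(t)=\frac{e^{-iq\Delta t/A}}{\hat S_q(t/A)}\cdot\frac1n\sum_{k=1}^ne^{ity_k/A},\qquad E=\{y:\Lambda(f_y)<-\zeta/2\}.$$
For $q'\in\{0,q\}$, realize $Y\sim\mu_{q'}$ as $N$ plus an independent sample from $S_{q'}^{\otimes n}$. Condition on $N$, and apply Hoeffding's inequality to real and imaginary parts. Outside an event of probability at most
$$\varrho_n=4p^2\exp(-n^{1-\delta/2}/4),$$
the average $\frac1n\sum_ke^{itY_k/A}$ is within $n^{-\delta/4}$ of $\hat\lambda_n(t)\hat S_{q'}(t/A)$ at all our points $t$. By (10) and (11), we then have
$$f_Y(t)=\begin{cases}e^{-iq\Delta t/A}\hat\lambda_n(t)+o(1),&q'=q,\\[2pt] \hat\lambda_n(t)e^{u(it)^m}+o(1),&q'=0,\end{cases}$$
with deterministic bounds on the errors.

In the first case the main term is a characteristic function, so $\mu_q(E)\le\varrho_n$ for large $n$. By (9), $\mu_0(E)\to0$. By the second case, the probability in the lemma is at most $\mu_0(E)+\varrho_n$ for large $n$. ∎

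**Theorem IV.2 (Optimal Noise).** As $n\to\infty$,
$$\theta_n^2=(c_m+o(1))\,\big(\Gamma_m\log_\beta n\big)^{2/m}.$$

*Proof.* The upper bound follows from (3), since $L_k\le L_n=(1+o(1))\log_\beta n$ for $k\le n$.

For the lower bound, suppose that $\liminf\theta_n^2/A^2<v<v'$. Along a subsequence, choose private noise with $\mathbb E\|N\|^2\le vnA^2$. Let $\mathcal K$ be the set of laws on $\mathbb R$ with second moment at most $v'$, which is weakly compact. By Markov's inequality,
$$\Pr(\lambda_n\in\mathcal K)\ge1-v/v'>0.$$

For each triple $(\Lambda,u,\zeta)$, the set of laws $\lambda$ with $\Lambda(\hat\lambda(t)e^{u(it)^m})\ge-\zeta$ is weakly closed. By Lemma IV.1, any finitely many of these sets all contain $\lambda_n$ with probability tending to one. So their intersection meets $\mathcal K$. By compactness, some $\lambda\in\mathcal K$ lies in all of the sets.

By Bochner's theorem, this $\lambda$ is $m$-adjustable, so $c_m\le v'$. Therefore $\liminf\theta_n^2/A^2\ge c_m$. Finally, let $\delta\to0$ and choose pairs with $\gamma\to\Gamma_m$, which is possible because $\mathcal F$ is symmetric. ∎

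### B. Gaussian or Independent Noise

**Proposition IV.3.** There is $c>0$, depending only on $\mathcal F,\alpha,\epsilon$, such that the following holds for all large $n$. Suppose that $N$ attains $(\alpha,\epsilon)$-RPP, and that $N$ either has independent coordinates or is jointly Gaussian. Then $\frac1n\mathbb E\|N\|^2\ge c\,n^{1/m}$.

*Proof.* Fix $(P,Q)$ and $\gamma>0$ as above. Let $\theta^2$ be the maximum of $\frac1n\mathbb E\|N\|^2$ and a large constant. It suffices to prove $\theta^{2m}\ge cn$.

*Independent coordinates.* At least $n/2$ coordinates have $\mathbb EN_k^2\le2\theta^2$. At $t=1/(2\theta)$, each of them has $|\mathbb Ee^{itN_k}|\ge3/4$. By (2), $|\hat P(t)-\hat Q(t)|\ge ct^m$. So the two laws of $Y_k$ are at total variation distance at least $c\theta^{-m}$. Additivity and Pinsker's inequality give $\epsilon\ge cn\theta^{-2m}$.

*Gaussian noise.* We may assume that $N$ is centered. At most $n/16$ eigenvalues of its covariance exceed $16\theta^2$. Let $\Pi$ be the projection onto the orthogonal complement of their eigenvectors and the all-ones vector. For $n\ge16$ we have $\sum_k(1-\Pi_{kk})\le n/8$, so $I=\{k:\Pi_{kk}\ge3/4\}$ has at least $n/2$ elements. For $k\in I$,
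$$\sum_{l\ne k}\Pi_{kl}^2=\Pi_{kk}(1-\Pi_{kk})\le\tfrac3{16},\qquad\text{so}\qquad \sum_l\Pi_{kl}^m\ge\big(\tfrac34\big)^m-\big(\tfrac3{16}\big)^{m/2}>0.$$

Put $t=1/\theta$ and $\Phi(y)=\sum_{k\in I}e^{it(\Pi y)_k}$. We have $\sum_l\Pi_{kl}=0$, and $\sum_l|\Pi_{kl}|^j\le1$ for $j\ge2$. So (2) gives, uniformly in $k$ and $n$,
$$\mathbb E_Pe^{it(\Pi X)_k}-\mathbb E_Qe^{it(\Pi X)_k}=\gamma(it)^m\sum_l\Pi_{kl}^m+O(t^{m+1}).$$
Also $\mathbb Ee^{it(\Pi N)_k}\in[e^{-8},1]$. Hence
$$|\mathbb E_P\Phi(Y)-\mathbb E_Q\Phi(Y)|\ge cnt^m.$$

We next bound the variance. The gradient of $\Phi$ lies in the complexified range of $\Pi$, and $\|\nabla\Phi\|^2\le nt^2$ and $|\partial_l^2\Phi|\le t^2$. Given $X$, the Gaussian Poincaré inequality bounds the variance over $N$ by $16n$. For a function $g$ of one record with $|g''|\le t^2$, Taylor's formula at zero gives
$$\mathrm{Var}\,g(X_l)\le C\big(|g'(0)|^2+t^4\big)\le C\big(\mathbb E|g'(X_l)|^2+t^4\big).$$
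The Efron–Stein inequality for $N,X_1,\dots,X_n$ now gives $\mathrm{Var}\,\Phi(Y)\le Cn$ under both priors.

By Chebyshev's inequality, some event has probability at least $1-\varrho$ under $P$ and at most $\varrho$ under $Q$, where $\varrho=C\theta^{2m}/n$. By (1), $1-\varrho\le(e^\epsilon\varrho)^{1/\beta}$, so $\varrho\ge c$. ∎

This proposition covers record-by-record use of the mechanisms in [2]–[5], with any split of the budget. It also covers every multivariate Gaussian mechanism. Noise of polylogarithmic variance must be both dependent and non-Gaussian.

## V. Examples

### A. Utility

The table evaluates Theorem IV.2 and Proposition IV.3 on four families.

| Priors | $m$ | Leading term of $\theta_n^2$ | Gaussian or independent noise |
|---|---|---|---|
| $\mathcal N(\mu_i,\sigma_i^2)$ and $\mathcal N(\mu_j,\sigma_j^2)$, with $\sigma_i>\sigma_j$ | 2 | $(\sigma_i^2-\sigma_j^2)\log_\beta n$ | $\Omega(n^{1/2})$ |
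| All pairs of laws on $[0,1]$ | 2 | $\frac14\log_\beta n$ | $\Omega(n^{1/2})$ |
| $\frac23\mathcal N(-1,\sigma^2)+\frac13\mathcal N(2,\sigma^2)$ and its mirror image | 3 | $c_3(\frac23\log_\beta n)^{2/3}$ | $\Omega(n^{1/3})$ |
| $\frac12\mathcal N(-\mu,\sigma^2)+\frac12\mathcal N(\mu,\sigma^2)$ and $\mathcal N(0,\mu^2+\sigma^2)$, with $\mu\neq0$ | 4 | $c_4\,\mu^2(\frac1{12}\log_\beta n)^{1/2}$ | $\Omega(n^{1/4})$ |

In the second row, a single noise law hides the entire distribution of bounded records, so no prior has to be fitted.

Every $m\ge2$ occurs for GMMs. Give the component $\mathcal N(2k,\sigma^2)$ the weight $2^{1-m}\binom mk$, using even $k$ for $P$ and odd $k$ for $Q$. Then
$$\hat P(t)-\hat Q(t)=2^{1-m}(1-e^{2it})^me^{-\sigma^2t^2/2}=2(-it)^m+O(t^{m+1}),$$
so the first mismatch has order $m$, with $\Gamma_m=2$.

### B. Monotonicity

The leading term does not depend on $\epsilon$ or on the difference of the means. These enter (3) only at lower order.

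The leading term increases with $\alpha$, through the factor $1/\ln\beta\in[\alpha-1,\alpha]$. The closed-form calibration in [3] decreases with $\alpha$ for some priors. That behavior comes from the relaxation used there, since $D_\alpha$, and hence $\theta_n^2$, is nondecreasing in $\alpha$.

### C. Scope

The optimality statement is asymptotic. The second term of (3) becomes negligible slowly and its constant is not optimized, so we claim no gain at small $n$. The noise $\xi_k'$ has polynomial tails, and utility is measured by mean square error, as in [3]. The lower bounds concern data-independent additive noise. They do not apply to mechanisms that, for example, shrink or replace the records.

## VI. Conclusion

We determined the least additive noise for releasing $n$ records under RPP, up to a factor $1+o(1)$, for Gaussian, Gaussian-mixture and general sub-exponential priors. Its leading term depends on the priors only through the first mismatched cumulant beyond the mean. Hidden random cumulants attain this optimum and replace polynomial growth in $n$ by $(\ln n)^{2/m}$. For $m\ge3$, the constant $c_m$ is characterized by Definition III.1, and we do not know a closed form for it.

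## References

[1] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, 2014.

[2] C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard, "Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration," arXiv:2312.13985.

[3] W. Yang, N. Ding, Z. Zhang, Z. Li, J. Sun, J. An, Y. Liu, and L. Zhu, "Rényi Pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model," arXiv:2604.23649.

[4] S. Song, Y. Wang, and K. Chaudhuri, "Pufferfish privacy mechanisms for correlated data," *SIGMOD*, 2017.

[5] N. Ding, W. Yang, and Z. Zhang, "α-Wasserstein mechanism for Rényi Pufferfish privacy," arXiv:2605.05723.

[6] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng, "Composition for Pufferfish privacy," arXiv:2602.02718.

[7] M. Chen and O. Ohrimenko, "Protecting global properties of datasets with distribution privacy mechanisms," *AISTATS*, 2023.

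[8] H.-B. Chen and J. Niles-Weed, "Asymptotics of smoothed Wasserstein distances," *Potential Anal.*, 2022.

[9] I. Ruzsa and G. J. Székely, *Algebraic Probability Theory*. Wiley, 1988.

[10] L. Pomatto, P. Strack, and O. Tamuz, "Stochastic dominance under independent noise," arXiv:1807.06927.

[11] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, 1991.

[12] M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, "Composable and versatile privacy via truncated CDP," *STOC*, 2018.

[13] I. Mironov, "Rényi differential privacy," *IEEE CSF*, 2017.

[14] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, 2014.

[15] H. Bohman, "Approximate Fourier analysis of distribution functions," *Ark. Mat.*, 1960.

[16] W. Ehm, T. Gneiting, and D. Richards, "Convolution roots of radial positive definite functions with compact support," *Trans. Amer. Math. Soc.*, 2004.
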